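\documentclass[pre,onecolumn,amsmath,amssymb]{revtex4}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{A second peak in the dynamic range of hypercubic stochastic excitable media}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask what happens to the dynamic range of an excitable lattice at very strong coupling. The model is the stochastic susceptible-infected-recovered-susceptible system on $\Z^d$, with coupling $\lambda$, mean refractory time $1/\gamma$ and a Poisson stimulus. For fixed $\gamma$ and $d\to\infty$ we prove an asymptotic formula for the response of every translation-invariant stationary state, uniformly in the coupling and the stimulus. With the standard $10\%$--$90\%$ definition, the dynamic range at the phase transition tends to $28.6$~dB. The global maximum lies elsewhere, at $\lambda\simeq3.10\,(1+\gamma)^{2d+1}$, and its height $20d\log_{10}(1+\gamma)+14.66\ldots+o(1)$~dB grows with the dimension. In each fixed dimension $d\geq2$ this second peak also exceeds the critical one if $\gamma$ is large. It is caused by quiescent sites whose neighbors are all refractory, and the amplitude of the response there is exponentially small in $d$.
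\end{abstract}

\maketitle

\section{Introduction}

A sensory system has to encode intensities that range over many decades, although each of its neurons saturates within one or two. Coupling helps, because an excitable network amplifies weak stimuli more than strong ones. Kinouchi and Copelli~\cite{KC} argued that the benefit is greatest at the transition to self-sustained activity: below it the amplification is too weak, and above it the background activity masks the stimulus. This principle has since been extended to general networks~\cite{LSR} and tested in cortical cultures~\cite{Shew}.

Assis and Copelli~\cite{AC} examined it for the stochastic susceptible-infected-recovered-susceptible (SIRS) model on hypercubic lattices. From simulations for $d\le4$, and from single-site and pair approximations that extend Ref.~\cite{JL}, they drew two conclusions. The dynamic range is largest at the transition in every dimension, and its maximum decreases with the dimension. Both conclusions require that nothing new happen far above the transition. Does the dynamic range really keep falling as the coupling grows?

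We prove that it does not, if the dimension is high, or if $d\geq2$ and the refractory time is short. The mechanism is elementary. At strong coupling, a site that leaves the refractory state is usually excited again almost at once. Occasionally, however, all its neighbors are refractory. It is then shielded, and it has to wait for a time that no increase of the coupling can shorten. For suitable couplings the frequent short waits and the rare long ones contribute comparably to the density of quiescent sites. A stimulus removes the two contributions at widely separated intensities, so the response has two steps, and the dynamic range measures the distance between them. At the refractory time used in Ref.~\cite{AC}, the maximum dynamic range grows asymptotically by $6$~dB per dimension. The steps are very low, so this is primarily a limit on the optimality principle in its usual form. We also identify a range of couplings in which that principle becomes exact as $d\to\infty$.

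Related effects are known in other settings. Double-sigmoid responses occur on excitable trees~\cite{GKC}. In deterministic media without self-sustained activity, the dynamic range grows with $d$ through the response exponent~\cite{RC}. A finite observation time can move the optimum away from criticality~\cite{APZL}. Here the model and the definition of dynamic range are those of Ref.~\cite{AC}. Rigorous work on the lattice SIRS model has dealt with survival, coexistence and convergence in the absence of a stimulus~\cite{DN,AS,HW,MSTV}, and the high-dimensional mean-field limit is known for the contact process~\cite{SV}. We know of no earlier rigorous determination of the dynamic range of the lattice SIRS model. The usual monotone coupling is not available for it, and our question calls for relative accuracy in an exponentially small density, down to arbitrarily weak stimuli.

\section{Model and main results}

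Each site $x\in\Z^d$ is quiescent, excited or refractory, with indicators $S_x$, $I_x$ and $R_x$. Let $v_x$ and $u_x$ be the fractions of its $z=2d$ neighbors that are excited and refractory, respectively. The transitions are $I\to R$ at rate $1$, $R\to S$ at rate $\gamma>0$, and $S\to I$ at rate
\begin{equation}
b_x=h+\sigma v_x,\qquad \sigma=z\lambda ,
\end{equation}
where $h>0$ is the stimulus and $\lambda\ge0$ the coupling. We write $o$ for the origin and put
\begin{equation}
p=\frac{\gamma}{1+\gamma},\qquad q=\frac1{1+\gamma},\qquad \varepsilon=q^z .
\end{equation}
A {\em steady state} is a translation-invariant stationary distribution; one exists by time averaging and compactness. Let $\rho=\E I_o$ and $s=\E S_o$. The fluxes around the cycle are equal, so
\begin{equation}
\label{eq:flux}
\E[S_ob_o]=\rho=\gamma\E R_o=p(1-s).
\end{equation}
In particular $s\le1/h$, and $\rho$ saturates at $\rho_{max}=p$.

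Let $\rho_0=p(1-s_0)$ be the response as $h\to0$, and let $h_\eta$ be the stimulus that produces the response $\rho_\eta=\rho_0+\eta(\rho_{max}-\rho_0)$. Equivalently, $s(h_\eta)=(1-\eta)s_0$. The dynamic range is
\begin{equation}
\Delta=10\log_{10}(h_{0.9}/h_{0.1}).
\end{equation}
We assume neither uniqueness of the steady state nor monotonicity of the response. One may choose any steady state for each $(\lambda,h)$, any limit point for $\rho_0$, and any $h_\eta$ between $\inf\{h:\rho\geq\rho_\eta\}$ and $\sup\{h:\rho\le\rho_\eta\}$. Likewise, the critical coupling $\lambda_c$ may be any number between $\inf\{\lambda:\rho_0>0\}$ and $\sup\{\lambda:\rho_0=0\}$. The results hold for all these choices.

In the single-site (1S) approximation~\cite{AC}, $s$ is replaced by the root $s_{1S}(\sigma,h)$ of
\begin{equation}
\label{eq:1S}
h=p(1-s)(1/s-\sigma),\qquad 0<s\le\min(1,1/\sigma).
\end{equation}
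This root is continuous on $[0,\infty)^2$ and strictly decreasing in $h$. It gives
\begin{equation}
\Delta_{1S}(\sigma)=10\log_{10}\left[81\,\frac{1-0.1\min(\sigma,1/\sigma)}{1-0.9\min(\sigma,1/\sigma)}\right].
\end{equation}
In high dimension, one additional term makes this approximation accurate for all parameters.

\begin{theorem}
\label{th:response}
Fix $\gamma$. As $d\to\infty$, uniformly over $\lambda\geq0$, $h>0$ and all steady states,
\begin{equation}
\label{eq:main}
s=[1+o(1)]\left[s_{1S}(\sigma,h)+\frac{p\,\varepsilon}{z\gamma+h}\right].
\end{equation}
\end{theorem}

The new term is the flux $p$ into the quiescent state, times the probability $\varepsilon$ of being shielded, times the mean wait of a shielded site. To describe its effect, define
\begin{equation}
g=\frac{\lambda}{(1+\gamma)^{2d+1}},\qquad \Psi(g)=\frac{g(9g-1)(9-g)}{(1+g)^2}.
\end{equation}
On $(1/9,9)$ the function $\Psi$ has a unique maximum, at the root $g_*=3.098\ldots$ of $9g^3+27g^2-173g+9=0$. There $10\log_{10}\Psi(g_*)=14.66\ldots$.

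\begin{theorem}
\label{th:range}
Fix $\gamma$ and let $d\to\infty$, with $\lambda$ allowed to depend on $d$.

(a) If $\sigma$ stays bounded, then $\Delta=\Delta_{1S}(\sigma)+o(1)$. Moreover $z\lambda_c\to1$, so $\Delta(\lambda_c)\to30\log_{10}9\simeq28.6$.

(b) If $\sigma\to\infty$ and $g\to g_\infty\in[0,\infty]$, then
\begin{equation}
\label{eq:profile}
\Delta=o(1)+\begin{cases}
10\log_{10}[9(9-g)/(1-9g)], & g_\infty<1/9,\\
20d\log_{10}(1+\gamma)+10\log_{10}\Psi(g), & 1/9<g_\infty<9,\\
10\log_{10}[9(9g-1)/(g-9)], & g_\infty>9.
\end{cases}
\end{equation}

(c) The maximum dynamic range is
\begin{equation}
\label{eq:max}
\sup_{\lambda\geq0}\Delta=20d\log_{10}(1+\gamma)+10\log_{10}\Psi(g_*)+o(1),
\end{equation}
and it is attained up to $o(1)$ if and only if $g\to g_*$.

(d) Among couplings with $g\le1/11$, the supremum of $\Delta$ tends to $30\log_{10}9$, and it is attained up to $o(1)$ if and only if $\lambda/\lambda_c\to1$.
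\end{theorem}

The second peak is also present on the square and cubic lattices when recovery is fast.

\begin{theorem}
\label{th:fixed}
Fix $d\geq2$ and $g\in(1/9,9)$, and let $\gamma\to\infty$. At the coupling $\lambda=g(1+\gamma)^{2d+1}$ one has $\Delta=20d\log_{10}(1+\gamma)+10\log_{10}\Psi(g)+o(1)$, whereas $\Delta(\lambda_c)$ is bounded above.
\end{theorem}

\section{Response function}

To prove Theorem~\ref{th:response} it suffices to consider sequences of parameters along which $\sigma$ and $h$ have limits in $[0,\infty]$. If $\sigma$ is bounded and $h\to\infty$, then $h\le b_o\le h+\sigma$ and Eq.~(\ref{eq:flux}) give $s\sim p/h$, in agreement with Eq.~(\ref{eq:main}). If $\sigma\to\infty$, then $s_{1S}\sim p/(p\sigma+h)$, and the result is contained in Proposition~\ref{pr:strong} below. The remaining case is Proposition~\ref{pr:bounded}. Throughout, $c$ and $C$ are positive constants that may change from line to line but not along the limit considered.

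\subsection{Strong coupling}

\begin{proposition}
\label{pr:strong}
Suppose that either (i) $\gamma$ is fixed and $d,\sigma\to\infty$, or (ii) $d\geq2$ is fixed, $\gamma\to\infty$ and $\lambda\geq\gamma^3$. Then, uniformly over $h>0$ and all steady states,
\begin{equation}
\label{eq:strong}
s=[1+o(1)]\left[\frac{p}{p\sigma+h}+\frac{p\,\varepsilon}{z\gamma+h}\right].
\end{equation}
\end{proposition}

{\em Open paths.} Realize the stationary process for all real times with independent Poisson marks. Each site carries decay marks ($I\to R$, rate $1$), reset marks ($R\to S$, rate $\gamma$) and stimulus marks (rate $h$). Each ordered pair of neighbors carries arrows at rate $\lambda$. Call a site {\em open} if the latest of its decay and reset marks is a reset, and {\em closed} otherwise. These labels are independent reversible Markov chains, which close at rate $1$ and open at rate $\gamma$. A refractory site is closed, and an excited open site stays excited until it closes.

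An {\em open path} runs forward in time on open sites and jumps along arrows. If it starts on an excited site, it remains on excited sites. This comparison is the forced-infection process of Lam and Nguyen~\cite{LN}; see Refs.~\cite{AS,Rem} for earlier constructions of the same kind. Open paths are independent of the stimulus marks. Since $h>0$, almost surely every endpoint of an open path coming from time $-\infty$ is therefore excited.

We give each neighbor $y$ of the origin a set $\Lambda_y\ni y$, in such a way that these sets are disjoint and avoid $o$. Let $\xi_y(t)\le I_y(t)$ be the indicator that an open path inside $\Lambda_y$ comes from $-\infty$ to $(y,t)$. The processes $\xi_y$ are stationary and independent. Call the origin together with its neighbors the {\em star}. We claim that the sets can be chosen so that, on the event that $y$ is open throughout $[t-\tau,t]$,
\begin{equation}
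\label{eq:chi}
P\big(\xi_y(t)=0\mid\text{label histories of the star}\big)\le\chi(\tau),
\end{equation}
where $\chi(\tau)=e^{-c\sigma\tau}+e^{-cz}$ for $0<\tau\le1$ in case (i), and $\chi(\gamma^{-2})=C\gamma^{-2}$ in case (ii). By stationarity we may take $t=0$.

In case (i), split the coordinates into three groups $J_k$, $k\in\Z/3\Z$, each of size at least $\lfloor d/3\rfloor$. For $y=\pm e_i$ with $i\in J_k$, let $\Lambda_y$ consist of $y$ and the orthants
\begin{equation}
\Big\{y+e_j-\sum_{l\in J_{k+2}}n_le_l:\ n_l\geq0\Big\},\qquad j\in J_{k+1}.
\end{equation}
Orthants with the same $k$ differ in the coordinates $J_k\cup J_{k+1}$. An orthant of type $k+1$ has a positive coordinate in $J_{k+2}$, and one of type $k$ has none. Thus all the orthants are disjoint, and they avoid the star.

In an orthant of dimension $D$, call a site at distance $n$ from the corner usable if it is open throughout $[-n-2,-n]$. Call an edge from distance $n+1$ to distance $n$ usable if it has an arrow during $[-n-2,-n-1]$. These events are independent, with probabilities $c_0=pe^{-2}$ and $c_1=1-e^{-\lambda}$, and $c_1D\to\infty$. We use the second-moment method of Ref.~\cite{CD}. Two independent oriented random walks from the same site take the same first edge with probability $1/D$. They separate and later meet again with a probability $m_D$ that tends to zero~\cite{CD}. Decomposing at successive meetings, the number $N_n$ of usable paths of length $n$ from the corner satisfies
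\begin{equation}
\frac{\E N_n^2}{(\E N_n)^2}\le\frac1{c_0}\sum_{j\geq0}\left(\frac1{c_0c_1D}+\frac{m_D}{c_0}\right)^j\le\frac2{c_0}.
\end{equation}
So with probability at least $c_0/2$ there is an infinite usable path, and then open paths from $-\infty$ reach the corner at all times in $[-1,0]$. Except with probability $e^{-cz}$, at least $cz$ of the corners in $\Lambda_y$ have this property. One arrow from any of them to $y$ during $[-\tau,0]$ gives $\xi_y(0)=1$. This proves Eq.~(\ref{eq:chi}).

In case (ii), let $\Lambda_y$ be a quadrant with corner $y$. For $d=2$ take $\{me_1+ne_2:m\geq1,n\geq0\}$ and its rotations. For $d\geq3$ take $\{\pm me_i+ne_{i+1}:m\geq1,n\geq0\}$, with indices modulo $d$. Put $\tau=\gamma^{-2}$. A site at distance $n\geq1$ from $y$ is now usable if it is open throughout $[-(n+1)\tau,-(n-1)\tau]$. An edge from distance $n+1$ to distance $n$ is usable if it has an arrow during $[-(n+1)\tau,-n\tau]$. Each site or edge fails independently, with probability $O(1/\gamma)$. If no infinite usable path starts at $y$, a contour blocks it. There are at most $C^n$ contours of length $n$, and each requires at least $cn$ failures (Ref.~\cite{Dur}, Sec.~10). Each also requires at least two failures, one on each side of the quadrant. Summing over contours gives $O(\gamma^{-2})$, as claimed.

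{\em Upper bound.} Let $\varphi(t)=\max_y\E\exp[-\lambda\int_0^t\xi_y(t')dt']$. If the origin is quiescent at time $0$, then either it has been so since time $-1$, or it became quiescent at one of its opening times, which have intensity $\gamma q=p$. Since then it has received no stimulus mark, and no arrow from a neighbor with $\xi_y=1$. By independence,
\begin{equation}
\label{eq:upper}
s\le p\int_0^1e^{-ht}\varphi(t)^z\,dt+e^{-h}\varphi(1)^z .
\end{equation}
By Eq.~(\ref{eq:chi}), $p'=\min_y\E\xi_y(0)$ satisfies $p-\tau-\chi(\tau)\le p'\le p$. If $\xi_y(0)=1$, then $\xi_y$ stays equal to $1$ until the next decay mark at $y$. Hence
\begin{equation}
\label{eq:phi1}
\varphi(t)\le1-\frac{p'\lambda}{1+\lambda}\left(1-e^{-(1+\lambda)t}\right).
\end{equation}
We also have
\begin{equation}
\label{eq:phi2}
\varphi(t)\le qe^{-\gamma(t-2\tau)}+e^{-\lambda\min(t,\tau)}+2\tau+\chi(\tau)+1/\lambda .
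\end{equation}
For $t\le2\tau$ this follows from Eq.~(\ref{eq:phi1}). For $t>2\tau$, the first term is the probability that $y$ is closed throughout $[0,t-2\tau]$. Otherwise, except with probability $2\tau$, it stays open for a time $2\tau$ after the first moment at which it is open. Except with probability $\chi(\tau)$, we then have $\xi_y=1$ on the second half of that interval.

Consider case (i). Taking $\tau=\sigma^{-1/2}$ shows that $p'\to p$. Fix $\delta\in(0,1)$. Treating $(1+\lambda)t\le\delta$ and $(1+\lambda)t>\delta$ separately in Eq.~(\ref{eq:phi1}), we get
\begin{equation}
\label{eq:phi3}
\varphi(t)^z\le e^{-(1-\delta)p'\sigma t}+e^{-c\delta\min(\sigma,z)}.
\end{equation}
If $\lambda\le z^3$, then $\min(\sigma,z)\geq\sigma^{1/4}$. The last term then contributes $o(1/\sigma)/(1+h)=o(1/(\sigma+h))$ to Eq.~(\ref{eq:upper}), and letting $\delta\to0$ gives the upper bound.

If $\lambda>z^3$, use Eq.~(\ref{eq:phi3}) only for $t\le t_1=2(\ln z)/\lambda$. Its last term contributes at most $e^{-c\delta z}\min(t_1,1/h)=o(1/(\sigma+h))$. On $[t_1,1]$, Eq.~(\ref{eq:phi2}) with $\tau=z^{-2}$ gives $\varphi(t)\le qe^{-\gamma t}+O(z^{-2})$. Therefore $\varphi(t)^z\le[1+o(1)]\varepsilon e^{-z\gamma t}$ there, and Eq.~(\ref{eq:upper}) again gives the upper bound.

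In case (ii), Eq.~(\ref{eq:phi2}) with $\tau=\gamma^{-2}$ gives $\varphi(t)\le e^{-\lambda t}+qe^{-\gamma t}+O(\gamma^{-2})$. Since $z$ is fixed,
\begin{equation}
\varphi(t)^z\le e^{-\sigma t}+\varepsilon e^{-z\gamma t}+\frac C\gamma\left(e^{-\lambda t}+\varepsilon e^{-\gamma t}\right)+C\gamma^{-2z}.
\end{equation}
In Eq.~(\ref{eq:upper}) the first two terms produce the right-hand side of Eq.~(\ref{eq:strong}), and the others are of smaller order, uniformly in $h$.

{\em Lower bound.} Let $Z$ be the event that all neighbors of the origin are refractory, and $Z'$ the event that one is excited and the others are refractory. Put $s'=\E[S_o;Z]$. Balancing the flux into and out of $\{S_o=1\}\cap Z$ gives
\begin{equation}
\label{eq:shield}
(z\gamma+h)s'=\gamma\E[R_o;Z]+\E[S_o;Z'].
\end{equation}
Refractory sites are closed, so $hs'\le\gamma q^{z+1}+zq^{z-1}\to0$.

For fixed $\delta>0$ we claim that $\E[S_ob_o;v_o>p+\delta]\to0$. In case (ii) the event is eventually empty. In case (i), the fraction of closed neighbors tends to $q$ in probability. It exceeds $u_o$ by a nonnegative amount of mean $qs$, which tends to zero by the upper bound. Since $v_o\le1-u_o$, we get $P(v_o>p+\delta/2)\to0$. Let $F(v)$ rise linearly from $0$ at $p+\delta/2$ to $1$ at $p+\delta$, and be constant on either side. Stationarity of $I_oF(v_o)$ gives
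\begin{equation}
\E[S_ob_oF(v_o)]\le(1+2/\delta)P(v_o>p+\delta/2),
\end{equation}
which proves the claim. Equation~(\ref{eq:flux}) now yields $p(1-s)\le hs'+[(p+\delta)\sigma+h](s-s')+o(1)$, and so
\begin{equation}
s-s'\geq[1-o(1)]\,\frac p{p\sigma+h}.
\end{equation}
This finishes case (i) with $\lambda\le z^3$, where the second term of Eq.~(\ref{eq:strong}) is negligible.

In the other cases it suffices, by Eq.~(\ref{eq:shield}), to show that $\E[R_o;Z]\sim q^{z+1}$. Take $\tau=z^{-2}$ or $\tau=\gamma^{-2}$ as before, so that $z\tau\to0$, $z\chi(\tau)\to0$ and $\lambda\tau\to\infty$. Condition on the whole star being closed at time $0$, which has probability $q^{z+1}$. Read backward in time, its labels are independent chains started from the closed state. A site is refractory at time $0$ if it was excited at some moment of its last open period. By Eq.~(\ref{eq:chi}), all the neighbors were, except with probability $z[2\tau+\chi(\tau)]\to0$.

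The last open period of the origin has an exponential length $U$ of mean $1$. Given this period, if $U\geq4\tau$, each neighbor is independently open during its first $2\tau$ time units with probability at least $p(1-e^{-(1+\gamma)U/2})e^{-2\tau}$. In both limits, some neighbor is open during that interval with probability tending to one. Except with probability $\chi(\tau)+e^{-\lambda\tau}$, this neighbor is excited during the second half of the interval and sends an arrow to the origin. Thus the whole star is refractory with conditional probability tending to one. This proves Proposition~\ref{pr:strong}.

\subsection{Bounded coupling}

\begin{proposition}
\label{pr:bounded}
Fix $\gamma$. If $d\to\infty$ and $(\sigma,h)\to(\sigma_\infty,h_\infty)\in[0,\infty)^2$, then $s\to s_{1S}(\sigma_\infty,h_\infty)$ for any choice of steady states.
\end{proposition}

Stationarity of $I_ov_o$ gives $\sigma\E[S_ov_o^2]\le2\E[I_ov_o]$. Also $\sigma\E[S_ov_o]=\rho-hs$ and $\E[I_ov_o]\le\rho-\E[S_ov_o]$. By the Cauchy-Schwarz inequality,
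\begin{equation}
\label{eq:sub}
(\rho-hs)^2\le2\sigma\E[I_ov_o]\le2(\sigma-1)\rho+2h .
\end{equation}
This settles the case $h_\infty=0$, $\sigma_\infty\le1$.

When $h_\infty=0$ and $\sigma_\infty>1$, we must exclude that a steady state with an extremely weak stimulus leaves much of the lattice silent. The following lemma, proved in the Appendix, does this.

\begin{lemma}
\label{le:fill}
Fix $\gamma$ and $\kappa\in(0,1]$. As $d\to\infty$, $P(v_o<(\ln z)^{-2})\to0$, uniformly over $\sigma\geq1+\kappa$, $h>0$ and all steady states.
\end{lemma}

Assume from now on that $h_\infty>0$ or $\sigma_\infty>1$. Then $s^*=s_{1S}(\sigma,h)$, $i^*=p(1-s^*)$ and $r^*=q(1-s^*)$ are bounded away from zero. Draw a configuration from the steady state and solve
\begin{equation}
\label{eq:ode}
\dot{\sf s}_x=\gamma{\sf r}_x-{\sf b}_x{\sf s}_x,\quad
\dot{\sf i}_x={\sf b}_x{\sf s}_x-{\sf i}_x,\quad
\dot{\sf r}_x={\sf i}_x-\gamma{\sf r}_x,\qquad
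{\sf b}_x=h+\lambda\sum_{y\sim x}{\sf i}_y,
\end{equation}
with initial value $(1-z^{-1/2})(S_x,I_x,R_x)+z^{-1/2}(0,1,0)$. These are the marginals of three-state chains with excitation rates ${\sf b}_x(t)$, which we take to be independent given the initial configuration.

Couple these chains to the SIRS process so that agreeing sites jump together at the largest possible rate. Let $Q(t)$ be the probability of disagreement at a site. The excited fraction among $z$ independent chains has variance at most $1/z$, so $\dot Q\le\sigma(Q+z^{-1/2})$, with $Q(0)\le z^{-1/2}$. Hence
\begin{equation}
\label{eq:couple}
|s-\E{\sf s}_o(t)|\le2z^{-1/4}\qquad\text{for }t\le T=\frac{\ln z}{4+4\sigma}.
\end{equation}

It remains to show that Eq.~(\ref{eq:ode}) relaxes within this time. We use the Volterra function $\Phi(x)=x-1-\ln x\geq0$, familiar from multigroup epidemic models~\cite{GLS}; see Ref.~\cite{GC} for the stability problem of network SIRS equations. Drop the index $o$, and let $\hat s,\hat\imath,\hat r,\hat b$ denote ${\sf s},{\sf i},{\sf r},{\sf b}$ divided by $s^*,i^*,r^*,h+\sigma i^*$. Set
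\begin{equation}
V=s^*\Phi(\hat s)+i^*\Phi(\hat\imath)+i^*r^*\Phi(\hat r).
\end{equation}
The derivative of the first two terms is $i^*[\Phi(\hat b)-\Phi(\hat\imath)-\Phi(\hat b\hat s/\hat\imath)+\Phi(\hat r)-\Phi(\hat r/\hat s)]$. That of the third is $i^*(1-1/\hat r)[1-{\sf s}-(1-s^*)\hat r]$. Using ${\sf s}=s^*\hat s$, their sum can be written as
\begin{equation}
\frac{\dot V}{i^*}=\Phi(\hat b)-\Phi(\hat\imath)-\Phi(\hat b\hat s/\hat\imath)-(1-{\sf s})\big[\Phi(1/\hat r)+\Phi(\hat r/\hat s)\big]-{\sf s}\,\Phi(1/\hat s).
\end{equation}
Now $\hat b$ is a convex combination of $1$ and the neighboring values of $\hat\imath$. Convexity and translation invariance give $\E\Phi(\hat b)\le\E\Phi(\hat\imath)$. Since ${\sf s}\,\Phi(s^*/{\sf s})\geq({\sf s}-s^*)^2/2$, we obtain
\begin{equation}
\label{eq:relax}
\frac{i^*}2\int_1^T\E({\sf s}(t)-s^*)^2dt\le\E V(1).
\end{equation}

The rates are bounded, so ${\sf s}(t)\geq c$ on $[1/3,1]$ for every initial value. On $[0,1]$ we have ${\sf b}(t)\geq b_-/e$, where $b_-=h+\sigma\max(v_o,z^{-1/2})$ is evaluated in the initial configuration. Therefore ${\sf i}(1),{\sf r}(1)\geq cb_-$ and $V(1)\le C+C\ln^+(1/b_-)$. If $h_\infty>0$ this is bounded. Otherwise Lemma~\ref{le:fill} gives $\E V(1)\le C\ln\ln z+o(\ln z)$. In both cases $\E V(1)=o(T)$, and Eqs.~(\ref{eq:couple}) and~(\ref{eq:relax}) imply $s-s^*\to0$. This proves Proposition~\ref{pr:bounded} and Theorem~\ref{th:response}.

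\section{Dynamic range}

\subsection{High dimension}

Equation~(\ref{eq:main}) is uniform in $h$, so it also determines $s_0$. If $\sigma$ has a finite limit, $s(h)/s_0$ converges uniformly to its strictly decreasing 1S counterpart. The stimuli $h_\eta$ then converge to their 1S values. By Eq.~(\ref{eq:sub}), $\rho_0=0$ for $\sigma\le1$. By Eq.~(\ref{eq:main}), for each $\kappa>0$ and large $d$, $\rho_0>0$ for all $\sigma\geq1+\kappa$. This proves Theorem~\ref{th:range}(a).

If $\sigma\to\infty$, Proposition~\ref{pr:strong} gives $s_0\sim(1+g)/\sigma$ and, uniformly in $h$,
\begin{equation}
\label{eq:two}
\frac{s(h)}{s_0}=\frac w{1+h/h_-}+\frac{1-w}{1+h/h_+}+o(1),\qquad
w=\frac g{1+g},\quad h_-=z\gamma,\quad h_+=p\sigma .
\end{equation}
If $g\to0$ or $g\to\infty$, only one term survives and $h_{0.9}/h_{0.1}\to81$. Otherwise let $w\to w_\infty\in(0,1)$. The two scales separate, because $h_+/h_-=g/\varepsilon\to\infty$. Solving Eq.~(\ref{eq:two}) on each scale gives
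\begin{equation}
\label{eq:levels}
h_\eta\sim\frac{\eta}{w-\eta}\,h_-\quad(\eta<w_\infty),\qquad
h_\eta\sim\frac{\eta-w}{1-\eta}\,h_+\quad(\eta>w_\infty),
\end{equation}
and $h_-\ll h_\eta\ll h_+$ if $\eta=w_\infty$. Taking $\eta=0.1$ and $\eta=0.9$ yields part (b).

It follows that $\varepsilon h_{0.9}/h_{0.1}\to\Psi(g_\infty)$ if $1/9<g_\infty<9$. In every other case this quantity tends to zero, including the two endpoints and bounded $\sigma$. Part (c) follows by passing to subsequences. Finally, if $\sigma\to\infty$ and $g\le1/11$, part (b) gives $h_{0.9}/h_{0.1}\le441+o(1)$. This is below the value $729$, which the 1S ratio attains only at $\sigma=1$. This proves part (d).

\subsection{Fixed dimension}

Equations~(\ref{eq:two}) and~(\ref{eq:levels}) also hold in case (ii) of Proposition~\ref{pr:strong}, which proves the first assertion of Theorem~\ref{th:fixed}.

For the second, let $\lambda_{CP}$ be the critical coupling of the contact process on $\Z^d$, built from the same arrows and decay marks. We use two results of Bezuidenhout and Grimmett~\cite{BG} (see Ref.~\cite{Lig}, Part~I, Sec.~2). First, the contact process dies out at $\lambda_{CP}$. Second, at any $\lambda'>\lambda_{CP}$, survival follows from the iteration of a block step. In this step a fully infected cube produces a translated one through paths in a bounded space-time box, and the box can be chosen to make the success probability arbitrarily close to one.

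Fix such a box. In each step, discard an arrow unless the latest decay or reset mark at its target since the start of the step exists and is a reset. The expected number of discarded arrows is $O(1/\gamma)$, and the modified step still depends only on marks in its box. For large $\gamma$ the same iteration therefore produces, with positive probability, an infinite path that is open after its first jump. By time reversal, an open path from $-\infty$ reaches $(o,0)$ with positive probability. This probability is nondecreasing in $\lambda$ and independent of $h$. Hence $\rho_0>0$ for all $\lambda\geq\lambda'$, and $\limsup_{\gamma\to\infty}\lambda_c\le\lambda_{CP}$.

On the other hand, $\rho$ is at most the limiting density of the contact process with spontaneous infection rate $h$, started from full occupancy. That density is nondecreasing in $(\lambda,h)$ and vanishes at $(\lambda_{CP},0)$. It is upper semicontinuous, being a decreasing limit of continuous finite-time densities. So there is $h_1>0$ such that, for all large $\gamma$, $\rho\le1/20$ at $\lambda=\lambda_c$ and $h\le h_1$. Then $h_{0.1}\geq h_1$ and $s_0\geq0.9$, while $s\le1/h$ gives $h_{0.9}\le12$. This completes the proof of Theorem~\ref{th:fixed}.

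\section{Concluding remarks}

In high dimension, the dynamic range of the SIRS lattice rises from $19.1$~dB to $28.6$~dB at the transition and then falls back, as predicted in Ref.~\cite{AC}. At much stronger coupling it rises again, to a height proportional to $d$. The second peak needs no fine tuning, since it extends over a factor of $81$ in $\lambda$. The transition is therefore not the global optimum in high dimension, and the global optimum does not decrease with $d$. Neither fact contradicts the decrease of the {\em critical} peak seen in the simulations.

The total amplitude of the response at the second peak is $\rho_{max}-\rho_0\sim p(1+g)/\sigma$, which is exponentially small in $d$. The density of quiescent sites changes ninefold between $h_{0.1}$ and $h_{0.9}$, but the firing rate barely moves. The standard definition of $\Delta$ divides this amplitude out. A general statement of optimality at criticality must therefore restrict the coupling, as Theorem~\ref{th:range}(d) does, or account for the resolution of the readout, as in Ref.~\cite{APZL}.

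Our estimates do not identify the smallest dimension in which the second peak dominates for a given $\gamma$. Dropping the error term of Eq.~(\ref{eq:max}) at $\gamma=1$ and $d=4$ suggests about $39$~dB near $\lambda=1.6\times10^3$. This extrapolation is not proved, and could be tested by simulation. We have not treated the chain $d=1$ or the discrete-time Greenberg-Hastings automaton.

\appendix*

\section{Proof of Lemma~\ref{le:fill}}

We construct a block average that measures silence and drifts downward unless it is already large. A percolation argument then shows that it is small in the steady state. Constants depend only on $\gamma$ and $\kappa$, and $d$ is large.

\subsection{Drift of a block average}

Let $\Omega$ be the generator, and $\Omega_0$ the generator for $\sigma=1+\kappa$ and $h=0$. If no transition $S\to I$ increases a function $F$, then $\Omega F\le\Omega_0F$. Put
\begin{equation}
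L=(\ln z)^2,\qquad \ell_x=Lv_x,\qquad G_x=e^{-\ell_x},\qquad f_x=\ell_xG_x .
\end{equation}
Let $a=5/\gamma$, $\zeta=\kappa/(30+12a)$ and $\omega(v)=(2/\gamma)(v+v_*)^{\min(1,\gamma/2)}$, where $v_*\in(0,\zeta]$ is so small that $\omega(v_*)\le\zeta/2$. Define
\begin{equation}
W_x=\big([u_x-\omega(v_x)]^+\big)^4,\qquad H_x=G_x+au_xG_x+AW_x,\qquad \gamma A=1+(4+2a)(2/\zeta)^4 .
\end{equation}
Then $0\le H_x\le\bar H=1+a+A$, and no excitation increases $H_x$. Fix an integer $M\geq\max(2/\zeta,12\bar H)$. For a cube $B$ of $M^d$ sites, let $\av{\cdot}$ denote the average over $B$, and set
\begin{equation}
X=\av H,\qquad {\cal E}=\frac1{zM^d}\sum_{\text{edges }xy\text{ of }B}(G_x-G_y)^2 .
\end{equation}

For neighbors $x$ and $y$ we have
\begin{equation}
\label{eq:edge}
G_xS_y\ell_y+G_yS_x\ell_x\geq f_x+f_y+(G_x-G_y)^2-2(1-S_y)(f_x+G_x)-2(1-S_x)(f_y+G_y).
\end{equation}
To check this, assume $\ell_x\le\ell_y$, so that $0\le G_x-G_y\le\ell_y-\ell_x$. If $S_x=S_y=1$, the left side is $f_x+f_y+(G_x-G_y)(\ell_y-\ell_x)$. If $S_y=1$ and $S_x=0$, it is $f_x+G_x(\ell_y-\ell_x)\geq f_x+(G_x-G_y)^2$. If $S_y=0$, the right side is nonpositive, because $f_y\le f_x+G_x$ and $(G_x-G_y)^2\le G_x$.

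With $\theta=L/z\to0$, a direct calculation gives
\begin{equation}
\Omega_0G_x=\frac{e^\theta-1}\theta f_x-(1+\kappa)\frac{1-e^{-\theta}}\theta\,\frac1z\sum_{y\sim x}G_xS_y\ell_y .
\end{equation}
Let $\alpha_x$ be the fraction of neighbors of $x$ outside $B$. Sum Eq.~(\ref{eq:edge}) over the edges of $B$, and use $vG=f/L$ and $1\le(1+\kappa)(1-e^{-\theta})/\theta\le2$. The result is
\begin{equation}
\label{eq:dG}
\Omega_0\av G\le-[\kappa-o(1)]\av f-{\cal E}+2\av{\alpha f}+4\av{(u+v)f}+4\av{uG}.
\end{equation}

The other two terms of $H$ pay for the refractory obstacles in this bound. Discarding excitations, we find
\begin{equation}
\Omega_0(uG)\le-\gamma uG+2uf+2f/L .
\end{equation}
Next let $Y=u-\omega(v)$. Decays and resets of neighbors occur at total rate $O(z)$ and change $Y$ by $O(1/z)$. Their drift is $v+v\omega'(v)-\gamma u+O(1/z)\le-\gamma Y+O(1/z)$, since both $v$ and $v\omega'(v)$ are at most $\gamma\omega(v)/2$. Taylor's formula and $Y\le1$ give
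\begin{equation}
\Omega_0W\le-4\gamma W+Cz^{-1}(Y^+)^2+Cz^{-3}\le-\gamma W+Cz^{-2}.
\end{equation}
We also need
\begin{equation}
\label{eq:small}
(u+v)f\le2\zeta f+(2/\zeta)^4W+z^{-2},\qquad \av{\alpha f}\le\zeta\av f+z^{-2}.
\end{equation}
For the first bound, $v>v_*$ implies $f\le Le^{-Lv_*}\le z^{-2}$. If $v\le v_*$, then either $u\le\zeta$ or $W\geq(\zeta/2)^4$. For the second, $z\alpha_x$ is binomial with parameters $(d,2/M)$ when $x$ is uniform in $B$. Thus $\alpha_x>\zeta$ only on an exponentially small fraction of $B$.

Combining Eqs.~(\ref{eq:dG})--(\ref{eq:small}) with our choice of $a$, $\zeta$ and $A$, we obtain
\begin{equation}
\Omega_0X\le-\frac\kappa2\av f-{\cal E}-\av{uG}-\av W+Cz^{-2}.
\end{equation}
The graph Laplacian of $B$ has spectral gap $2-2\cos(\pi/M)\geq M^{-2}$, and $G(1-G)\le f$. Hence
\begin{equation}
\av G(1-\av G)=\av{G^2}-\av G^2+\av{G(1-G)}\le M^2z{\cal E}+\av f .
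\end{equation}
If $X\le3/4$, then $1-\av G\geq1/4$, and it follows that $\Omega_0X\le-cX/z+Cz^{-2}$. Under $\Omega_0$, the jumps of $X$ have size at most $z\bar H/M^d$ and total rate at most $CzM^d$. Since $z^5/M^d=o(1/z)$, we conclude that
\begin{equation}
\label{eq:exp}
\Omega e^{zX}\le\Omega_0e^{zX}\le(-cX+C/z)\,e^{zX}\qquad\text{whenever }X\le3/4 .
\end{equation}

\subsection{Spreading from block to block}

Let $X_n$ be the average of $H$ over $\{1,\ldots,M\}^d+ne_1$. Fix $\delta\in(0,1/4)$ and put $T=z^2$. In the stationary process, call $(n,k)\in\Z^2$ {\em good} if $X_n(kT)\le\delta$. Call it {\em faulty} if it is not good although $X_n((k-1)T)\le1/2$. Since $|X_n-X_{n'}|\le|n-n'|\bar H/M$, we have the following rule: if $(n',k-1)$ is good, $|n-n'|\le3$ and $(n,k)$ is not faulty, then $(n,k)$ is good.

Let $m(t)$ decrease linearly from $3/4$ to $\delta$ on $[0,T]$. Suppose that $X_n(0)\le1/2$, and consider
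\begin{equation}
e^{z[X_n(t)-m(t)]}+(T-t)e^{-z\delta/2},
\end{equation}
stopped when $X_n$ first exceeds $m$. By Eq.~(\ref{eq:exp}), the drift of the first term is negative when $X_n\geq\delta/2$, and at most $e^{-z\delta/2}$ otherwise. So this is a nonnegative supermartingale. It starts at a value at most $\beta=e^{-z/4}+z^2e^{-z\delta/2}$, and ends at a value at least $1$ if $(n,1)$ is faulty.

Averages $X_n$ whose indices differ by at least $M+2$ depend on disjoint sets of sites. They have no common jumps, so the product of their supermartingales is again a supermartingale. Given a set of $j$ points, select in each time level its largest residue class modulo $M+2$, and condition on the levels in succession. This gives
\begin{equation}
\label{eq:peierls}
P(\text{all $j$ points are faulty})\le\beta^{j/(M+2)},
\end{equation}
also conditionally on the history before their time intervals. Here $\beta\to0$. The contour argument for two-dimensional oriented percolation (Ref.~\cite{Dur}, Sec.~10) uses only a bound of this form. It shows that a given point starts an infinite path with no faulty points with probability $1-o(1)$, for each of the two sets of steps used next.

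First take a backward path $(n_k,k)_{k\le0}$ from $(0,0)$, with steps $(\pm1,-1)$. We show that it meets the influence of a good point. With positive probability, in a given unit of time, every site on which $X_n$ depends receives a reset mark, then a stimulus mark, and no decay mark. This makes $X_n=e^{-L}\le\delta$, and these events are independent for well-separated $n$. So, for fixed $d$ and $h>0$, a good point $(n'_{-K},-K)$ with $-2K\le n'_{-K}\le-K$ exists with probability tending to one as $K\to\infty$.

From the leftmost such point take a forward path $(n'_k,k)$ with steps $(2,1)$ or $(3,1)$ and no faulty points. It exists with conditional probability $1-o(1)$, uniformly in $K$, and all its points are good. The difference $n'_k-n_k$ is nonpositive at $k=-K$ and nonnegative at $k=0$. Hence, for some $k<0$, we have $n'_k\le n_k$ and $n'_{k+1}\geq n_{k+1}$, which implies $|n'_k-n_{k+1}|\le3$. Then $(n_{k+1},k+1)$ is good, and so is every later point of the backward path, including $(0,0)$.

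Letting $K\to\infty$, we find $P(X_0>\delta)=o(1)$, uniformly in $\sigma\geq1+\kappa$, $h>0$ and the steady state. By translation invariance, $\E G_o\le\E X_0\le\delta+o(1)$. Since $\delta$ is arbitrary and $P(v_o<1/L)\le e\,\E G_o$, Lemma~\ref{le:fill} follows.

\end{document}
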